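\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sstar}{\mathscr{S}^\star}
\newcommand{\G}{\mathscr{G}}

\title{\bf How many subspaces does it take to tell a lie?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vectors from a union of $r$-dimensional subspaces of $\R^d$ are observed in $r+1$ entries each. An \emph{impostor} is a further subspace that agrees with one of the true ones on every set of $r+1$ coordinates. We ask how many non-degenerate subspaces, pairwise distinguishable on every such set, are needed to produce an impostor.

The answer is $(1+o(1))\sqrt d$ for $r=1$, between $cd/\log d$ and $d$ for $r=2$, and between $cd$ and $d$ for all $3\le r\le d-2$, where $c>0$ is absolute.

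For fixed $r$, \emph{every} such union whose size is a small constant factor below these bounds can be validated and clustered from random samples, and we find the sharp number of samples. With $d$ subspaces no amount of data need suffice: we construct two unions with no common member and identical projections.
\end{abstract}

\section{Prologue}

A subspace can fit incomplete vectors that do not lie in it. One hopes that this is only a shortage of data, and that more sampling patterns will expose the mistake. Sometimes they will not.

\begin{example}\label{eg:four}
Consider the three lines of $\R^4$ spanned by
\[
U_1=\begin{bmatrix}1\\1\\2\\2\end{bmatrix},\qquad
U_2=\begin{bmatrix}1\\3\\1\\3\end{bmatrix},\qquad
U_3=\begin{bmatrix}1\\5\\5\\1\end{bmatrix}.
\]
Any two entries of a nonzero vector tell us which of the lines it came from. Yet on each of the six pairs of coordinates, one of the lines looks exactly like the span of $[1\ 1\ 1\ 1]^{\mathsf T}$. This fourth line can therefore fit a dataset that uses every pattern as often as we like, while containing none of its vectors. $\blacksquare$
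\end{example}

Could three lines do the same in $\R^{1000}$? Could a hundred planes? We will see that such a deception needs many participants.

\section{Introduction}

Pimentel-Alarc\'on \cite{lie} showed that $d-r+1$ well chosen patterns, with $r+1$ entries each, certify that a subspace fitting the data is a true one. This holds for \emph{almost every} union, whatever its number $K$ of subspaces. We ask when some collection of patterns works for \emph{every} union. We require only that the subspaces be non-degenerate and that any $r+1$ coordinates tell them apart. The answer is governed by $K$.

\begin{framed}
\noindent For $r\ge3$, fitting can be made to imply lying for all unions of up to a constant times $d$ subspaces, and not for all unions of $d$ subspaces.
\end{framed}

\subsection{Insight}
A false subspace agrees with the true ones on certain sets of coordinates, which we call \emph{blocks}. If the blocks cover every pattern, none of them can be large. Small blocks behave like points where many hyperplanes meet, and real hyperplane arrangements have few such points. So each true subspace accounts for few patterns, and many are needed.

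\subsection{Organization of the document}
We review earlier work in \S\ref{sec:pre}, fix the setting in \S\ref{sec:setup} and \S\ref{sec:ass}, and state the results in \S\ref{sec:res}. The proofs occupy \S\ref{sec:twins}--\S\ref{sec:random}. We comment on them in \S\ref{sec:int} and list what remains open in \S\ref{sec:epi}.

\section{Preamble}\label{sec:pre}

The setting comes from \cite{lie}. That paper shows three aligned lines of $\R^3$ for which its conclusion fails, and proposes describing the exceptional set. Our question is a different one: how large must a union be to defeat all patterns at once? We have not found it in the literature.

The later identifiability theory is also generic. It covers a single subspace \cite{ident}, a converse to matrix completion \cite{converse}, and subspace clustering with missing data \cite{info}. The last of these is closest to our sampling results. It shows that $O(rd)$ suitably sampled columns per subspace suffice, improving earlier bounds of order $d^{\log d}$ \cite{hrmc} and $d^{r+1}$ \cite{ssp}. The quadratic tensor method of \cite{tensor} handles generic unions with about $r\sqrt K$ entries per column. There are also guarantees for particular algorithms under quantitative hypotheses such as incoherence, for instance \cite{hrmc,waa,tv}.

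We assume neither genericity nor incoherence, and we use only $r+1$ entries per vector. This has three motivations.

\begin{description}
\item[M1.] Subspaces that share directions, have symmetries or have integer bases belong to a null set. A generic theorem gives no guarantee for them.
\item[M2.] It is natural to expect that if each vector can be classified once the subspaces are known, then enough vectors reveal the subspaces. We show that this is false, and find where it starts to fail.
\item[M3.] Where it is true, one wants to know the cost of giving up genericity. Under random sampling there is none, to first order.
\end{description}

Several ingredients are classical. The case $r=1$ adapts Gy\'arf\'as's affine plane colouring \cite{gyarfas}. Our construction with $d$ subspaces realizes the Graham--Sloane colouring of subsets by their sum modulo $d$ \cite{gs}. The incidence bounds in Lemma~\ref{lem:rich} go back to Szemer\'edi and Trotter \cite{st} and to Edelsbrunner, Guibas and Sharir \cite{egs}. We rederive the form we need from Matou\v{s}ek's partition theorem \cite{matousek}.

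\section{Setup}\label{sec:setup}

Throughout, $1\le r\le d-2$, and the elements of $[d]=\{1,\dots,d\}$ are called \emph{rows}. A subscript $W\subset[d]$ on a vector, matrix or subspace denotes its restriction to the rows in $W$. An \emph{observation set} $\omega$ is a set of $r+1$ rows. Let $\Sstar=\{S_1,\dots,S_K\}$ be a family of $r$-dimensional subspaces of $\R^d$, and fix a $d\times r$ basis $U_k$ of each $S_k$.

\begin{definition}[To fit, to match]
An $r$-dimensional subspace $S$ \emph{fits} an incomplete vector $x_\omega$ if $x_\omega\in S_\omega$. It \emph{matches $\omega$ with label $k$} if $S_\omega=(S_k)_\omega$.
\end{definition}

Matching is what \cite{lie} calls fitting $\omega$: it means fitting every vector of $S_k$ observed on $\omega$.

\begin{definition}[Impostor, twins]
An \emph{impostor} for $\Sstar$ is an $r$-dimensional subspace $S\notin\Sstar$ that matches every observation set with some label. Two families $\Sstar$ and $\mathscr T$ with no common member are \emph{twins} if
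\[
\{S_\omega:S\in\Sstar\}=\{T_\omega:T\in\mathscr T\}\qquad\text{for every }\omega .
\]
\end{definition}

Thus an impostor exists exactly when no collection of observation sets can certify membership in $\Sstar$. Twins are worse: all incomplete data drawn from one union are fit by the other.

\section{Assumptions}\label{sec:ass}

\begin{description}
\item[A1.] Each $S_k$ is \emph{non-degenerate}: any $r$ rows of $U_k$ are independent. Hence a vector of $S_k$ is determined by any $r$ entries, and changing one row of $U_k$ changes $(S_k)_\omega$ for every $\omega$ containing that row.
\item[A2.] $(S_k)_\omega\ne(S_l)_\omega$ for all $k\neq l$ and all $\omega$. This is exactly what is needed to classify a generic incomplete vector when $\Sstar$ is known.
\item[A3.] When vectors are random, those from $S_k$ are drawn from a law with a density on $S_k$. Given their labels, they are independent of each other and of the observation sets. This is used only in Theorem~\ref{thm:random}.
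\end{description}

A family satisfying A1 and A2 is \emph{separated}. Nothing is assumed about a candidate subspace $S$ except that it has dimension $r$.

\section{Results}\label{sec:res}

Let $L_r(d)$ be the least size of a separated family that has an impostor.

\begin{framed}
\begin{theorem}[The price of a lie]\label{thm:price}
There is an absolute constant $c>0$ such that
\begin{align*}
\sqrt d+1&\le L_1(d)\le q+1,\\
c\,d/\log d&\le L_2(d)\le d,\\
c\,d&\le L_r(d)\le d\qquad(3\le r\le d-2),
\end{align*}
where $q=(1+o(1))\sqrt d$ is the least prime power with $q^2\ge d$.
\end{theorem}
\end{framed}

In particular $L_1(q^2)=q+1$, and Example~\ref{eg:four} is the case $q=2$. The upper bound $d$ follows from a stronger statement.

\begin{framed}
\begin{theorem}[Twins]\label{thm:twins}
For all $1\le r\le d-2$ there are twin separated families with $d$ subspaces each.
\end{theorem}
\end{framed}

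Below the threshold, a tiny fraction of the patterns is enough. Put
\[
h_1(d)=\sqrt d,\qquad h_2(d)=d/\log d,\qquad h_r(d)=d\quad(r\ge3).
\]

\begin{framed}
\begin{theorem}[Random sampling]\label{thm:random}
Fix $r\ge1$ and $0<\epsilon<1$. There is $\kappa=\kappa(r,\epsilon)>0$ such that the following hold with probability $1-o(1)$ as $d\to\infty$, uniformly over separated families with $K\le\kappa\,h_r(d)$. Observation sets are independent and uniform.
\begin{enumerate}
\item[(a)] Draw $N\ge(1+\epsilon)\frac{d\log d}{r+1}$ sets $\omega_i$. Let an adversary who sees them choose labels $k_i$, and draw $x_i\in S_{k_i}$. Any $r$-dimensional subspace that fits all $(x_i)_{\omega_i}$ belongs to $\Sstar$ and contains every $x_i$.
\item[(b)] Draw $N\ge(1+\epsilon)\frac{d\log(Kd)}{r+1}$ vectors from each $S_k$, each with its own observation set. Then $\Sstar$ is the only family of at most $K$ subspaces of dimension $r$ in which each incomplete vector is fit by some member. Within $\Sstar$, each vector is fit only by its own subspace.
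\end{enumerate}
If instead $N$ is at most the same expression with $1-\epsilon$ in place of $1+\epsilon$, the corresponding conclusion fails with probability $1-o(1)$.
\end{theorem}
\end{framed}

Here there is a single vector per sampled set, and the competing subspaces may depend on the data.

Finally, one fixed collection can serve all families simultaneously. Call a collection $\Omega$ of observation sets a \emph{$K$-certificate} if, for every separated family of at most $K$ subspaces, each $r$-dimensional subspace that matches all of $\Omega$ belongs to the family.

\begin{framed}
\begin{theorem}[Certificates]\label{thm:cert}
Let $K\ge2$. Every $K$-certificate has at least $Kd/(r+1)$ sets. If $K+r\le d_0\le d$ and $K<L_r(d_0)$, there is an explicit $K$-certificate with $\binom{d_0}{r+1}+K(d-d_0)$ sets.
\end{theorem}
\end{framed}

By Theorem~\ref{thm:price}, $d_0$ can be chosen independently of $d$. So for fixed $r$ and large $d$, passing from almost every union to every separated union multiplies the count in \cite{lie} by a factor of order $K$.

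\section{Twins}\label{sec:twins}

\subsection{Trigonometric subspaces}
For $m\ge0$, let $P_m$ be the space of real forms of degree $m$ in $(\cos\varphi,\sin\varphi)$, and let $P_{-1}=0$. It has dimension $m+1$ and is spanned by the functions $\cos l\varphi$ and $\sin l\varphi$ with $0\le l\le m$ and $l\equiv m\pmod 2$. Put
\[
g_{m,\alpha}(\varphi)=\cos(m\varphi-m\pi/2-\alpha),
\]
and for $m\ge1$ let $V_m(\alpha)=P_{m-2}\oplus\R g_{m,\alpha}$, a space of dimension $m$. We have $g_{1,\mu}=\sin(\varphi-\mu)$ and
\begin{equation}\label{eq:prod}
g_{1,\mu}\,g_{m,\alpha}\in\tfrac12 g_{m+1,\alpha+\mu}+P_{m-1}.
\end{equation}
Attach to row $j$ the angle $\varphi_j=\pi j/d$, and evaluate functions at these angles.

\begin{lemma}\label{lem:trig}
Let $W$ be a set of $m\ge1$ rows. Some nonzero element of $V_m(\alpha)$ vanishes on $W$ iff $\alpha\equiv\sum_{j\in W}\varphi_j\pmod\pi$.
\end{lemma}

\begin{proof}
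The angles are distinct modulo $\pi$. So the elements of $P_m$ that vanish on $W$ are the scalar multiples of $\prod_{j\in W}\sin(\varphi-\varphi_j)$. By \eqref{eq:prod}, this product lies in $2^{1-m}g_{m,\sigma}+P_{m-2}$, where $\sigma=\sum_{j\in W}\varphi_j$. Finally, $g_{m,\sigma}$ and $g_{m,\alpha}$ are proportional modulo $P_{m-2}$ iff $\sigma\equiv\alpha\pmod\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twins}}
For $k,l\in[d]$, let $\lambda_k=\pi(k+\frac12)/d$ and $\mu_l=\pi(l-\frac12)/d$. Define
\[
S_k=\bigl\{(f(\varphi_j))_{j\in[d]}:f\in V_r(\lambda_k)\bigr\},\qquad
T_l=\Bigl\{\Bigl(\frac{f(\varphi_j)}{\sin(\varphi_j-\mu_l)}\Bigr)_{j\in[d]}:f\in P_{r-1}\Bigr\}.
\]
Neither $\lambda_k$ nor $\mu_l$ is a multiple of $\pi/d$. Hence the denominators are nonzero, and by Lemma~\ref{lem:trig} no nonzero element of $V_r(\lambda_k)$ vanishes on $r$ rows. Nor does a nonzero element of $P_{r-1}$. So all these subspaces are $r$-dimensional and non-degenerate.

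Since the dimensions agree, $(S_k)_\omega=(T_l)_\omega$ iff each function in $g_{1,\mu_l}V_r(\lambda_k)$ coincides on $\omega$ with an element of $P_{r-1}$. By \eqref{eq:prod} and the inclusion $g_{1,\mu_l}P_{r-2}\subset P_{r-1}$, this holds iff $g_{r+1,\lambda_k+\mu_l}$ coincides on $\omega$ with an element of $P_{r-1}$. Equivalently, a nonzero element of $V_{r+1}(\lambda_k+\mu_l)$ vanishes on $\omega$. Lemma~\ref{lem:trig} gives
\begin{equation}\label{eq:sum}
(S_k)_\omega=(T_l)_\omega\iff k+l\equiv\sum_{j\in\omega}j\pmod d .
\end{equation}
For each $\omega$, this pairs every $S_k$ with exactly one $T_l$, and conversely. So the two families have the same restrictions, and each satisfies A2. The sets $[r]\cup\{r+1\}$ and $[r]\cup\{r+2\}$ have different sums modulo $d$, so no $S_k$ equals any $T_l$. \qed

\section{The price of a lie}\label{sec:price}

\subsection{At least $r+2$}
We begin with the answer to our question when A2 is dropped.

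\begin{lemma}\label{lem:cheap}
Among families satisfying only A1, the least size of one with an impostor is $r+2$.
\end{lemma}

\begin{proof}
Take a non-degenerate $S$, and obtain $S_k$ by doubling row $k$ of a basis, for $k\le r+2$. Every $\omega$ misses one of these rows, so $S$ is an impostor.

Now let $K\le r+1$ and $S\notin\Sstar$. Choose $x\in S$ outside every $S_k$. Say that $\omega$ \emph{rejects} $k$ if $x_\omega\notin(S_k)_\omega$. It suffices to find an $\omega$ that rejects every label.

Suppose that $\omega$ rejects $1,\dots,l-1$ but not $l$. Let $u\in S_l$ agree with $x$ on $\omega$, and choose a row $i$ with $u_i\ne x_i$. By A1, all $r+1$ sets $(\omega\setminus\{j\})\cup\{i\}$, $j\in\omega$, reject $l$. For each $k<l$, at most one of them fails to reject $k$. Indeed, two of them share $r$ rows, so if both failed, a single vector of $S_k$ would agree with $x$ on their union, which contains $\omega$. Since $l-1\le r$, one of these sets rejects $1,\dots,l$. Induction finishes the proof.
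\end{proof}

\subsection{Blocks}
From now on $\Sstar$ is separated, and $S$ is any $r$-dimensional subspace.

\begin{definition}[Block]
A set $F$ of at least $r+1$ rows is a \emph{block of $S$ with label $k$} if, for some basis $U$ of $S$, it is the set of all rows on which $U$ and $U_k$ coincide.
\end{definition}

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] If $|W|\ge r+1$, then $S_W=(S_k)_W$ iff $W$ is contained in a block with label $k$. In particular, $S\in\Sstar$ iff $[d]$ is a block.
\item[(ii)] Distinct blocks with the same label share at most $r-1$ rows. Blocks with different labels share at most $r$ rows.
\item[(iii)] Let $F$ be a block, let $Q\subset F$ have $r-1$ rows, and let $j\notin F$. Then $S$ matches $Q\cup\{i,j\}$ for at most $K-1$ rows $i\in F\setminus Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $S_W=(S_k)_W$, restriction $S\to S_W$ is an isomorphism, and the columns of $(U_k)_W$ lift to a basis of $S$. The converse is clear.

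(ii) By A1, two bases of $S$ that coincide with $U_k$ on the same $r$ rows are equal. The second claim follows from A2.

(iii) Suppose $Q\cup\{i,j\}$ lies in a block $F_i$. Then $F_i\ne F$, and they share $r$ rows, so their labels differ. If $F_i$ and $F_{i'}$ had the same label for $i\ne i'$, they would be equal, as both contain $Q\cup\{j\}$. This block would share the $r+1$ rows $Q\cup\{i,i'\}$ with $F$, contradicting (ii).
\end{proof}

\subsection{Small blocks cover little}
Let $t=\min\{r,3\}$. Fix a set $R$ of $r-t$ rows, and let $n=d-|R|$. Working only with sets that contain $R$ will make our constants independent of $r$. In this subsection $C$ denotes an absolute constant that may change from line to line.

We use the following consequence of the simplicial partition theorem \cite{matousek}.

\begin{quote}
\emph{Let $t\in\{2,3\}$, and let $2\le s<M$ be integers. Any $M$ points of $\R^t$ can be partitioned into classes of between $s$ and $2s$ points so that every hyperplane contains some, but not all, of the points of at most $C(M/s)^{1-1/t}$ classes.}
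\end{quote}

\begin{lemma}\label{lem:rich}
Let $1\le m\le4\sqrt n$. The number $M$ of blocks $F\supset R$ with a given label $k$ and with $|F\setminus R|\ge m$ is at most $Cn^t/m^{2t-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}(ii), any $t$ rows outside $R$ lie in at most one such block. This gives $M\le n/m$ when $t=1$. It also gives $M\le n^t$, which suffices when $m<16$. So let $t\ge2$, $m\ge16$ and $s=\lfloor m/8\rfloor$. We may assume $M>s$, since otherwise $M\le m\le4^{2t}n^t/m^{2t-1}$.

The $M$ blocks come from distinct bases of $S$. For $x\in S$, let $p_F\in\R^r$ be the coordinate vector of $x$ in the basis belonging to $F$. The linear maps $x\mapsto p_F$ are distinct, so we can fix $x$ for which the points $p_F$ are distinct. With $u_j$ the $j$th row of $U_k$, put
\[
H_j=\{p\in\R^r:u_jp=x_j\}.
\]
Then $p_F\in H_j$ for every $j\in F$. By A1, our points lie in the $t$-dimensional affine space $\bigcap_{j\in R}H_j$, and each $H_j$ with $j\notin R$ cuts it in a hyperplane. Also by A1, two distinct points lie together on at most $t-1\le2$ of these $n$ hyperplanes.

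Partition the points as above. There are at least $mM$ incidences between points and hyperplanes. A given point lies on at most $4s\le m/2$ hyperplanes that contain another point of its class. In every remaining incidence, the hyperplane contains exactly one point of the class. Therefore
\[
mM/2\le Cn(M/s)^{1-1/t},
\]
and so $M\le Cn^t/(m^ts^{t-1})\le Cn^t/m^{2t-1}$.
\end{proof}

\begin{framed}
\begin{lemma}\label{lem:cover}
There is an absolute constant $C_1$ with the following property. For every $\beta>0$, among the observation sets containing $R$, the fraction that lie in a block $F$ with $|F\setminus R|\le\beta n$ is at most
\[
C_1K/h_r(n)+2\beta .
\]
\end{lemma}
\end{framed}

\begin{proof}
There are $\binom n{t+1}\ge(n/4)^{t+1}$ observation sets containing $R$. Group the blocks $F\supset R$ with $|F\setminus R|\le4\sqrt n$ dyadically by size. By Lemma~\ref{lem:rich}, the number of these sets that they contain is at most
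\begin{equation}\label{eq:dyadic}
CKn^t\sum_{\substack{m=1,2,4,\dots\\ m\le4\sqrt n}}m^{2-t}\le\frac{CKn^{t+1}}{h_r(n)} .
\end{equation}
This gives the first term.

The other sets $F\setminus R$ have more than $4\sqrt n$ rows each, and share at most $3$ rows pairwise. Take any $g\le\sqrt n$ of them, of total size $\Sigma\ge4g\sqrt n\ge4g^2$. Inclusion--exclusion gives $n\ge\Sigma-3g^2/2\ge\Sigma/2$. Thus $\Sigma\le2n$ and $g\le\sqrt n/2<\lfloor\sqrt n\rfloor$. So there are fewer than $\lfloor\sqrt n\rfloor$ such sets altogether, and their total size is at most $2n$. Those of size at most $\beta n$ account for a fraction at most $\sum_F(|F\setminus R|/n)^{t+1}\le2\beta$.
\end{proof}

\begin{corollary}\label{cor:cover}
If $d\ge2r$ and $0<\beta\le1$, the fraction of all observation sets that lie in blocks of at most $\beta d$ rows is at most $2C_1K/h_r(d)+2\beta$.
\end{corollary}

\begin{proof}
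If $F\supset R$ and $|F|\le\beta d$, then $|F\setminus R|\le\beta n$. Also $h_r(n)\ge h_r(d)/2$. Average Lemma~\ref{lem:cover} over $R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:price}}
\emph{Lower bounds.} Let $S$ be an impostor. No block is $[d]$ and every observation set is matched. So by Lemma~\ref{lem:blocks}(iii), every block has at most $K+r-2$ rows.

If $r=1$, a given row lies in at most one block of each label, and these blocks cover $[d]$. Hence $d-1\le K(K-2)$, which is $K\ge\sqrt d+1$.

If $r\ge2$, every block $F\supset R$ has $|F\setminus R|\le K+1\le2K$. Lemma~\ref{lem:cover} with $\beta=2K/n$ gives
\[
1\le C_1K/h_r(n)+4K/n\le(C_1+4)K/h_r(n).
\]
For $r=2$ we have $n=d$, and we are done. For $r\ge3$ we get $n\le(C_1+4)K$. Since $r\le K$ by Lemma~\ref{lem:cheap}, it follows that $d\le n+r\le(C_1+5)K$.

\emph{Upper bounds.} Each member of a twin family is an impostor for the other family, so $L_r(d)\le d$ by Theorem~\ref{thm:twins}.

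For $r=1$, identify the rows with $d$ points, not all collinear, of an affine plane of order $q$. Give the lines of the plane distinct prime numbers. For each of the $q+1$ parallel classes $k$, let the $j$th entry of $U_k$ be the prime of the line of that class through $j$. For two given rows, the ratio of the entries of $U_k$ is $1$ for exactly one $k$. For every other $k$ it is a ratio of two distinct primes of class $k$. So the family is separated, and the span of the all-ones vector matches every pair. It is an impostor because no $U_k$ is constant. \qed

\subsection{Proof of Theorem \ref{thm:cert}}
Take all observation sets inside $[d_0]$, together with
\[
[r-1]\cup\{i,j\},\qquad r\le i\le r+K-1,\quad d_0<j\le d .
\]
Suppose $S$ matches all of them. The restriction of the family to $[d_0]$ is separated and has no impostor. By Lemma~\ref{lem:blocks}(i), some block contains $[d_0]$. By (iii), it contains every $j>d_0$ too. So $S\in\Sstar$.

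Conversely, if $|\Omega|<Kd/(r+1)$, some row $j$ lies in at most $K-1$ sets of $\Omega$. Call these $W_2,\dots,W_{K'}$, and put $W_1=[d]\setminus\{j\}$. These proper subsets of $[d]$ share at most $r$ rows pairwise. Fix a basis $U$ of a non-degenerate $S$. Let $U_k$ equal $U$ on $W_k$ and have generic rows elsewhere. Then $S$ matches all of $\Omega$.

It remains to check A1, A2 and $S_k\ne S$. Each of these finitely many conditions holds generically if it holds for one choice of the free rows. For A1, take $U_k=U$. For A2 at $k,l,\omega$, we may suppose $\omega\not\subset W_k$. Take $U_l=U$, and obtain $U_k$ from $U$ by doubling a row of $\omega\setminus W_k$. Doubling any row outside $W_k$ likewise gives $S_k\ne S$. So $\Omega$ is not a $K$-certificate. \qed

\section{Catching a lie at random}\label{sec:random}

We treat both parts of Theorem~\ref{thm:random} together. Draw $x_{k,i}\in S_k$ for $k\le K$ and $i\le N$, and observe it on $\omega_{k,i}$. For each $k$, the list $\omega_{k,1},\dots,\omega_{k,N}$ consists of independent uniform sets. We consider two models:
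\begin{itemize}
\item \emph{shared}: the $K$ lists are identical, and we put $D=d$;
\item \emph{independent}: the $K$ lists are independent, and we put $D=Kd$.
\end{itemize}
Let $\Lambda=\log D$. We take $\kappa\le1$, so $K\le d$.

\subsection{Matches and accidents}
An index $(k,i)$ is a \emph{match} of $S$ if $S$ matches $\omega_{k,i}$ with label $k$. It is an \emph{accident} if it is not a match but $S$ still fits the incomplete vector. The \emph{type} of $S$ is the set of all pairs $(\omega,k)$, sampled or not, such that $S$ matches $\omega$ with label $k$.

The type determines the blocks. Indeed, by Lemma~\ref{lem:blocks}, a block with label $k$ is recovered from any set $W$ of $r$ of its rows by adding all $j$ for which $(W\cup\{j\},k)$ is in the type.

For $B\subset[d]$, let $\G(k,B)$ be the set of $r$-dimensional subspaces that have a basis equal to $U_k$ outside $B$. Note that $\G(k,[d])$ contains all $r$-dimensional subspaces.

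\begin{lemma}\label{lem:types}
Let $b=|B|$.
\begin{enumerate}
\item[(i)] The members of $\G(k,B)$ have at most $d^{Ab}$ types, where $A$ depends only on $r$.
\item[(ii)] Almost surely, no member of $\G(k,B)$ has more than $rb$ accidents.
\end{enumerate}
\end{lemma}

\begin{proof}
The bases $U$ in question have $rb$ free entries.

(i) Let $a$ be a normal vector of $(S_l)_\omega$. The span of $U$ matches $\omega$ with label $l$ iff $\|a^{\mathsf T}U_\omega\|^2=0$ and $\det(U_\omega^{\mathsf T}U_\omega)\ne0$. So the type is determined by the zero pattern of $M\le(d+1)d^{r+1}$ polynomials of degree at most $2r$. By \cite{rbg}, $M$ polynomials of degree at most $\delta$ in $v$ variables have at most $\binom{M\delta+v}{v}\le(M\delta+1)^v$ zero patterns. Take $v=rb$.

(ii) Condition on the observation sets, and fix $m=rb+1$ indices. For a given $U$, an accident at $(l,i)$ confines $x_{l,i}$ to a proper subspace of $S_l$. Hence the tuples consisting of $U$ and $m$ vectors, for which all $m$ indices are accidents, form a semialgebraic set of dimension at most $rb+(r-1)m<rm$. Its projection to the $rm$-dimensional space of the vectors has measure zero. Apply A3, and take the union over the finitely many choices of indices.
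\end{proof}

Let $\Phi$ be a fixed subset of a type, with $|\Phi|\le p\binom d{r+1}$. By A2, each $\omega$ occurs in $\Phi$ with at most one label. So in both models, the number $Y_\Phi$ of indices with $(\omega_{k,i},k)\in\Phi$ is a sum of independent indicators with mean at most $pN$. Chernoff's bound gives
\begin{equation}\label{eq:tail}
\Pr(Y_\Phi\ge y)\le(epN/y)^y\qquad(y>0).
\end{equation}

\subsection{The true subspaces fit the most}

\begin{framed}
\begin{lemma}\label{lem:most}
Let $N=\lceil(1+\epsilon)d\Lambda/(r+1)\rceil$ and $K\le\kappa h_r(d)$, with $\kappa(r,\epsilon)$ small enough. In either model, with probability $1-o(1)$, every $r$-dimensional $S\notin\Sstar$ fits fewer than $N$ of the $KN$ incomplete vectors.
\end{lemma}
\end{framed}

\begin{proof}
We choose positive constants $\theta,\eta,\gamma,\beta,\kappa$, in this order, depending only on $r$ and $\epsilon$. We require $\eta\le\epsilon/(4r)$, and take $d$ large.

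\medskip
\emph{Step 1: every small set of rows is seen often.} Let $B$ have $b$ rows, where $1\le b\le\eta d$. A uniform $\omega$ meets $B$ with probability at least
\[
1-(1-b/d)^{r+1}\ge(1-r\eta)(r+1)b/d .
\]
So the number $Y$ of sets in one list that meet $B$ has mean at least $(1+\epsilon/2)b\Lambda$. Put $z=\epsilon/12$, and define $\theta$ by $2\theta\log(1/z)=\epsilon/8$. Markov's inequality for $z^Y$ gives
\[
\Pr(Y\le2\theta b\Lambda)\le z^{-2\theta b\Lambda}e^{-(1-z)\mathbb EY}\le D^{-(1+\epsilon/4)b}.
\]
There are $D/d$ lists and at most $d^b$ sets $B$, hence at most $D^b$ choices. Summing over $b$, with probability $1-o(1)$ every list has more than $2\theta b\Lambda$ sets meeting $B$, for every such $B$.

\medskip
\emph{Step 2: subspaces with a nearly full block.} Suppose $S$ has a block $F=[d]\setminus B$ with label $k$, where $1\le b=|B|\le\eta d$. Then $S\in\G(k,B)$. Let $\Phi$ consist of the pairs in the type of $S$ whose observation set meets $B$.

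At most a fraction $(r+1)b/d$ of all observation sets meet $B$ exactly once. By Lemma~\ref{lem:blocks}(iii), averaged over $Q$ and $j$, the proportion of these that $S$ matches is at most $K/(|F|-r+1)\le2\kappa$. At most a fraction $\binom{r+1}2(b/d)^2$ of all observation sets meet $B$ more than once. So in \eqref{eq:tail} we may take
\[
p=(2\kappa+r\eta)(r+1)b/d,\qquad pN\le3(2\kappa+r\eta)b\Lambda .
\]
If $\eta$ and $\kappa$ are small enough, this yields
\[
\Pr(Y_\Phi\ge\theta b\Lambda)\le\bigl(3e(2\kappa+r\eta)/\theta\bigr)^{\theta b\Lambda}\le d^{-(A+3)b}.
\]
By Lemma~\ref{lem:types}(i), there are at most $d^{1+b+Ab}$ choices of $k$, $B$ and $\Phi$ for each $b$. So with probability $1-o(1)$, every such $S$ has fewer than $\theta b\Lambda$ matches that meet $B$.

The other matches of $S$ lie inside $F$, so they have label $k$. By Step 1, there are fewer than $N-2\theta b\Lambda$ of them. By Lemma~\ref{lem:types}(ii), there are at most $rb\le\theta b\Lambda$ accidents. The total is less than $N$.

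\medskip
\emph{Step 3: all other subspaces.} Any remaining $S\notin\Sstar$ has only blocks of fewer than $(1-\eta)d$ rows. Put $\gamma=\eta/3$. Call a block \emph{small} if it has at most $\beta d$ rows, and \emph{large} otherwise.

Let $\Phi$ be the part of the type of $S$ that lies in small blocks. It is determined by the type, so there are at most $d^{Ad}$ possibilities. By Corollary~\ref{cor:cover}, we may take $p=2C_1\kappa+2\beta$ in \eqref{eq:tail}. Since $N\ge d\log d/(r+1)$, small enough $\beta$ and $\kappa$ give
\[
\Pr(Y_\Phi\ge\gamma N)\le(ep/\gamma)^{\gamma N}\le d^{-(A+1)d}.
\]
So with probability $1-o(1)$, every $S$ has fewer than $\gamma N$ matches in small blocks.

Blocks share at most $r$ rows pairwise, so any $g$ of them have total size at most $d+r\binom g2$. Taking $g=\lceil2/\beta\rceil$ shows that there are fewer than $2/\beta$ large blocks. Their total size is therefore at most $d+O(1)$. By Hoeffding's inequality, outside an event of probability $K2^de^{-N\beta^2\gamma^2/2}=o(1)$,
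\[
|\{i:\omega_{k,i}\subset F\}|\le N\bigl((|F|/d)^{r+1}+\beta\gamma/2\bigr)
\quad\text{for all }k\text{ and all }F\subset[d].
\]
A match inside a block carries the label of that block. So the number of matches in large blocks is at most
\[
N\Bigl((1-\eta)\sum_{F\text{ large}}|F|/d+\gamma\Bigr)\le N(1-\eta+\gamma+o(1)).
\]
There are at most $rd=o(N)$ accidents. In total, $S$ fits at most $N(1-\eta/3+o(1))<N$ vectors.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
By A2 and A3, almost surely each $S_k$ fits exactly the vectors drawn from it. Further data can only eliminate competitors, so we may take $N$ as in Lemma~\ref{lem:most}.

For (a), use the shared model and put $x_i=x_{k_i,i}$. A subspace that fits these $N$ vectors is some $S_k$ by Lemma~\ref{lem:most}, and then $k_i=k$ for all $i$.

For (b), use the independent model. Every $r$-dimensional subspace fits at most $N$ vectors, with equality only for members of $\Sstar$. So at most $K$ subspaces can fit all $KN$ vectors only if they are $S_1,\dots,S_K$.

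Finally, let $N\le(1-\epsilon)d\Lambda/(r+1)$. A given list misses a given row with probability
\[
\bigl(1-\tfrac{r+1}d\bigr)^N\ge D^{-1+\epsilon-o(1)}.
\]
These $D$ events are pairwise non-positively correlated, because one observation set misses two given rows with probability at most $(1-\frac{r+1}d)^2$. By Chebyshev's inequality, with probability $1-o(1)$ some list $k$ misses some row. Varying that row of $U_k$ gives infinitely many subspaces that fit all the data from $S_k$. This defeats (b), and it defeats (a) when the adversary uses a single label. \qed

\section{Intuitively speaking}\label{sec:int}

The three regimes come from the exponent $2-t$ in \eqref{eq:dyadic}. For lines, larger blocks cover more, and the best impostor uses blocks of about $\sqrt d$ rows. For planes, the bound allows every scale to contribute equally, which produces the logarithm. From dimension three on, the smallest blocks dominate. Up to a constant, an impostor can then do no better than the one in \eqref{eq:sum}, whose blocks are single observation sets.

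\subsection{About our assumptions}
Separation is what makes a lie expensive. Without it, Lemma~\ref{lem:cheap} shows that $r+2$ subspaces suffice for every $d$.

The phenomenon also belongs to the minimal sampling rate. Suppose $S$ agrees with a member of a separated family on every set of $r+2$ rows. Two such sets that share $r+1$ rows lie in the same block, so $[d]$ is a block and $S\in\Sstar$. Thus, when all patterns are available, $r+2$ entries always expose a false subspace. Theorem~\ref{thm:price} says when the last entry can be saved.

\section{Epilogue}\label{sec:epi}

We have determined the number of subspaces needed for an impostor asymptotically when $r=1$, and up to an absolute constant when $r\ge3$. Three questions remain.

\begin{description}
\item[P1.] For $r=2$ our bounds differ by a factor of order $\log d$. A square grid of $d$ points has on the order of $d^2\log d$ collinear triples, so an incidence count for one label at a time seems unable to close the gap. We expect that $L_2(d)$ has order $d$. We do not know whether $L_r(d)=(1-o(1))d$ for fixed $r\ge3$.
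\item[P2.] The members of our twin families share an $(r-1)$-dimensional subspace. How large must twins be if their members intersect trivially?
\item[P3.] Theorem~\ref{thm:random} concerns identifiability. Can the subspaces be found efficiently from so few samples?
\end{description}

\end{document}
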